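# A Short Proof of Source Detection under Fast-Decaying Diffusion Rates on Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that information spreads from one node of the $d$-regular tree, $d\ge3$, and that a node at distance $h$ from the source transmits at rate $\lambda_0p^{-h}$. The main theorem of Woo and Choi (2019) states that, for $p\ge d-1$, the Maximum Likelihood Estimator (MLE) finds the source with probability tending to one. We give a short, self-contained proof. Harris's inequality shows that the branches of the source have balanced sizes, and a symmetry of the tree turns this balance into a bound for the MLE. The argument applies to all positive rates with $(d-1)\lambda_{h+1}\le\lambda_h$, and bounds the error with $N$ infected nodes by $2(d+1)e^{-N/100}$. It does not use the identification of the MLE with the rumor center, which we show can fail.

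**Keywords:** information source detection; maximum likelihood estimator; decaying diffusion rate; Harris inequality

## 1. Introduction

Source detection asks where a rumor or a virus started, given only the set of nodes that it has reached. With a constant diffusion rate the task is hard: on regular trees, the limiting detection probability of the MLE is below 31% [1,2]. Woo and Choi [3] considered rates that drop by a factor $p$ at each hop from the source. Their Theorem 2 states that, on the $d$-regular tree with $d\ge3$, the detection probability tends to one whenever $p\ge d-1$. That theorem is the subject of this paper.

The argument in [3] has three parts. It identifies the MLE with the rumor center. It then settles the case $p=d-1$, in which every branch of the source grows at a constant rate. Lastly, it reaches $p>d-1$ by comparing diffusions with different rate vectors, through a long induction with parity cases. Our proof needs neither the identification nor the comparison, and it has no cases.

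The contributions are the following.

- First, we observe that for $p\ge d-1$ an infection never increases the total infection rate of its branch. One use of Harris's inequality then gives the branch size the same Chernoff bounds as a Poisson variable.
- Second, we show in one line that the error probability of the MLE is at most twice the probability that some branch holds at least half of the snapshot. No likelihood is computed.
- Finally, these two steps give the full theorem, together with an exponential error bound and almost sure detection. They work for all positive rates that drop by a factor of at least $d-1$ per hop.

Section 2 reviews earlier work, and Section 3 sets up the model. The theorem is stated in Section 4 and proved in Section 5, with its one lemma proved in Appendix A. Section 6 gives an example, and Sections 7 and 8 contain closing remarks.

## 2. Related Work

The relevant literature falls into three groups.

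(i) **Source estimation.** Shah and Zaman [1,2] introduced the rumor center and showed that it is the MLE on regular trees with a constant rate. The closest work to ours is that of Woo and Choi [3], which contains the only earlier argument for the theorem that we know of. We keep their decomposition into branches, and our identity (A1) extends the rate count in their Lemma 4.

(ii) **Tree growth with depth-dependent rates.** With geometric rates, a single branch is the growth model of Aldous and Shields [4], who proved limit theorems in the binary case. Dean and Majumdar [5] derived asymptotics for the mean and variance of its size, for any branching number, by Laplace transforms. Best and Pfaffelhuber [6] computed the covariances of the depth profile in the binary case. Concentration of the branch size is therefore a known phenomenon. We obtain it from an inequality valid at every time, with no asymptotic analysis, and use none of these results.

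(iii) **Correlation and symmetry.** Our tool is the inequality of Harris [7]. Bounding the derivative of a generating function by a correlation inequality is the device behind Janson's lower-tail bound [8]; here the derivative is taken in time. Donnelly, Kurtz and Marjoram [9] used a correlation inequality to compare the variability of birth processes. Our Proposition 1 adapts the classical optimality of the MLE under a uniform prior. An infinite tree has no such prior, and a simple instance of the mass-transport principle [10] takes its place. A related symmetry of regular trees was used for source inference in [11].

## 3. Model and Estimator

Let $G$ be the infinite $d$-regular tree, and let $\lambda_0,\lambda_1,\ldots$ be positive rates. The source is infected at time $0$. Each edge joining distances $h$ and $h+1$ from the source carries an independent exponential delay of rate $\lambda_h$. The infection time of a node is the sum of the delays on its path from the source. We write $P_v$ for the law with source $v$, and $P=P_{v^*}$ for the law with the true source $v^*$.

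Let $G(t)$ be the subtree infected by time $t$, let $N(t)$ be its number of nodes, and let $G_N$ be the subtree of the first $N$ infected nodes. For the rates studied below, $N(t)$ is almost surely finite by Lemma 1. Infection times are almost surely finite and distinct, so $G(t)=G_{N(t)}$ and $N(t)\to\infty$.

**Maximum Likelihood Estimator.** As in [3], the estimate from a snapshot $A$ with $N$ nodes is

$$\hat v_{\rm ml}(A)\in\arg\max_{v\in A}P_v(G_N=A). \tag{1}$$

An observer who knows the elapsed time $t$ could instead maximize $P_v(G(t)=A)$. We call this the *known-time MLE* and treat it as well. In both cases, ties may be broken in any way.

Call a finite subtree $A$ *balanced at* $v\in A$ if every component of $A\setminus\{v\}$ has fewer than $|A|/2$ nodes. Let $\mathcal B(v)$ be the family of subtrees balanced at $v$. The next proposition is all that we need to know about likelihoods.

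**Proposition 1.** *Assume that $N(t)$ is almost surely finite for all $t$. Let $H$ be either $G_N$ for a fixed $N$ or $G(t)$ for a fixed $t$, and let $\hat v(A)$ maximize $P_v(H=A)$ over $v$. Then*

$$P(\hat v(H)\ne v^*)\le 2\,P(H\notin\mathcal B(v^*)). \tag{2}$$

## 4. Main Results

The proof uses only one property of the rates.

**Definition 1 (Fast Decay).** *Positive rates $(\lambda_h)$ have fast decay on the $d$-regular tree if*

$$(d-1)\lambda_{h+1}\le\lambda_h\qquad\text{for all }h\ge0. \tag{3}$$

The rates $\lambda_h=\lambda_0p^{-h}$ have fast decay exactly when $p\ge d-1$.

**Theorem 1.** *Let $d\ge3$ and suppose that the rates have fast decay. Then, for every $N\ge1$,*

$$P(\hat v_{\rm ml}(G_N)\ne v^*)\le2(d+1)e^{-N/100}. \tag{4}$$

*Almost surely, $\hat v_{\rm ml}(G(t))=v^*$ for all sufficiently large $t$. In particular,*

$$\lim_{t\to\infty}P(\hat v_{\rm ml}(G(t))=v^*)=1. \tag{5}$$

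*The limit (5) also holds for the known-time MLE.*

For $\lambda_h=\lambda_0p^{-h}$, the limit (5) is Theorem 2 of [3] over its whole range $d\ge3$, $p\ge d-1$. The bound (4) shows in addition that the number of infected nodes needed for reliable detection is bounded uniformly over $p\ge d-1$.

## 5. Proof of Results

### 5.1. Proof of Proposition 1

The families $\mathcal B(v)$ are pairwise disjoint. Indeed, for distinct $u,v\in A$, the component of $A\setminus\{u\}$ containing $v$ and the component of $A\setminus\{v\}$ containing $u$ together cover $A$. One of them therefore has at least $|A|/2$ nodes.

Put $\varepsilon=P(H\notin\mathcal B(v^*))$. Then

$$P\big(\hat v(H)\ne v^*,\,H\in\mathcal B(v^*)\big)\overset{(a)}{\le}\sum_{u\ne v^*}P_u(H\in\mathcal B(v^*))\overset{(b)}{=}\sum_{u\ne v^*}P_{v^*}(H\in\mathcal B(u))\overset{(c)}{\le}\varepsilon. \tag{6}$$

For (a), the estimator can err on $A$ only if $P_{v^*}(H=A)\le P_u(H=A)$ for some $u\ne v^*$, and we sum over such $A\in\mathcal B(v^*)$. For (b), apply an automorphism of the tree that exchanges $u$ and $v^*$. Step (c) follows from disjointness. Snapshots outside $\mathcal B(v^*)$ contribute at most another $\varepsilon$, which proves (2). ∎

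### 5.2. Proof of Theorem 1

The *branches* are the $d$ components of $G\setminus\{v^*\}$. Let $T_i(t)$ be the number of infected nodes in branch $i$ at time $t$. The variables $T_1(t),\ldots,T_d(t)$ are independent and identically distributed. Denote their mean by $m(t)$.

**Lemma 1.** *Under fast decay, $m$ is finite and continuous, $m(0)=0$, and $m(t)\to\infty$ as $t\to\infty$. Moreover,*

$$E\big[z^{T_i(t)}\big]\le e^{(z-1)m(t)}\qquad\text{for all }z>0,\ t\ge0. \tag{7}$$

Given $N$, choose $t$ with $m(t)=2N/5$. The point of this choice is that $1/3<2/5<1/2$. If $T_1(t)+T_2(t)+T_3(t)\ge N$, then $G_N\subseteq G(t)$. If also $T_i(t)<N/2$ for every $i$, then $G_N$ is balanced at $v^*$. Hence

$$\begin{aligned}
P(G_N\notin\mathcal B(v^*))&\le d\,P\big(T_1(t)\ge N/2\big)+P\big(T_1(t)+T_2(t)+T_3(t)<N\big)\\
&\overset{(a)}{\le}d\,(5/4)^{-N/2}e^{N/10}+(6/5)^Ne^{-N/5}\\
&\overset{(b)}{\le}(d+1)e^{-N/100}.
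\end{aligned}\tag{8}$$

Step (a) is Markov's inequality with (7), using $z=5/4$ for the first term, and $z=5/6$ and independence for the second. Step (b) uses $\ln(5/4)>0.22$ and $\ln(6/5)<0.19$. Proposition 1 now gives (4).

The bounds (4) and (8) are summable in $N$. By the Borel–Cantelli lemma, almost surely $\hat v_{\rm ml}(G_N)=v^*$ and $G_N\in\mathcal B(v^*)$ for all large $N$. Since $N(t)\to\infty$, both statements hold for $G(t)$ for all large $t$. The first gives (5). The second gives $P(G(t)\notin\mathcal B(v^*))\to0$, so Proposition 1 with $H=G(t)$ covers the known-time MLE. ∎

## 6. A Numerical Example

This section is not part of the proof. It explains why we did not identify the MLE with the rumor center.

A *rumor center* of $A$ maximizes the number $R(v,A)$ of orders in which $A$ can be infected from $v$. For adjacent nodes $u,w$,

$$R(w,A)/R(u,A)=k/(|A|-k),$$

where $k$ is the number of nodes of $A$ on the $w$ side of the edge [1]. If $A$ is balanced at $v$, every step away from $v$ strictly lowers $R$, so $v$ is the unique rumor center. By (8), the conclusions of Theorem 1 therefore hold for the rumor center too.

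The two estimators can nevertheless differ, contrary to Proposition 1 of [3]. Take $d=3$ and $\lambda_h=p^{-h}$ with $p\ge500$. Let $A$ consist of a path $v_1v_2v_3v_4v_5$ and the two other neighbors $a,b$ of $v_1$. This tree is balanced at $v_2$. At each step of the diffusion, a boundary edge is the next to transmit with probability equal to its rate divided by the total boundary rate.

With source $v_2$, there are $2\binom63=40$ infection orders, and the six edge rates have product $p^{-5}$. The total rate stays at least $1$, since one neighbor of $v_2$ remains susceptible.

With source $v_1$, consider only the order $a,b,v_2,v_3,v_4,v_5$. The edge rates have product $p^{-6}$. The total rate is at most $3$ in the first three steps and at most $6/p$ in the last three. Hence

$$P_{v_1}(G_7=A)\ge\frac{1}{5832\,p^3}>\frac{40}{p^5}\ge P_{v_2}(G_7=A). \tag{9}$$

Thus the unique rumor center $v_2$ is not an MLE.

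## 7. Discussion

At $p=d-1$, each branch size is a Poisson process and (7) is an equality. With faster decay, a branch that gets ahead tends to slow down. Harris's inequality expresses this within a single diffusion, which is why no comparison between rate vectors is needed.

The method relies on (3), and we make no claim for $1<p<d-1$. We also do not treat the formulas in [3] for the line graph or for generalized exponential decay with a positive decay level. The constants in (4) have not been optimized.

## 8. Conclusions

On regular trees of degree $d\ge3$, with rates that drop by a factor of at least $d-1$ per hop, source detection follows from one correlation inequality and one symmetry. This proves Theorem 2 of Woo and Choi in full, with an error bound that is exponentially small in the size of the snapshot.

## Appendix A. Proof of Lemma 1

We use Harris's inequality [7] in the following form. *If $f$ and $g$ are bounded measurable functions of finitely many independent real random variables, with $f$ nonincreasing and $g$ nondecreasing in each variable, then $E[fg]\le E[f]\,E[g]$.* For one variable $\xi$, this follows by taking expectations in $(f(\xi)-f(\xi'))(g(\xi)-g(\xi'))\le0$, where $\xi'$ is an independent copy. The general case follows by integrating out one variable at a time.

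Fix a branch. First stop the spread at distance $L\ge1$, that is, replace $\lambda_h$ by $0$ for $h\ge L$. This preserves the inequalities (3). The infected set $I(t)$ of the branch is now a finite-state Markov chain, determined by finitely many delays. Put $T(t)=|I(t)|$ and $m_L(t)=E[T(t)]$.

Let $S(t)\ge0$ be the total rate at which the branch gains a node, so that $S(0)=\lambda_0$. The infection of a node $w$ at distance $h(w)$ from the source removes one boundary edge of rate $\lambda_{h(w)-1}$ and adds $d-1$ edges of rate $\lambda_{h(w)}$. Therefore

$$S(t)=\lambda_0-\sum_{w\in I(t)}\big(\lambda_{h(w)-1}-(d-1)\lambda_{h(w)}\big), \tag{A1}$$

and every summand is nonnegative by (3). In particular, $m_L'(t)=E[S(t)]\in[0,\lambda_0]$.

Increasing a delay can only shrink $I(t)$. So $T(t)$ is nonincreasing in each delay and, by (A1), $S(t)$ is nondecreasing. For every $z>0$, the map $k\mapsto(z-1)z^k$ is nondecreasing, because its increments are $(z-1)^2z^k$. Thus $(z-1)z^{T(t)}$ is nonincreasing in each delay. With $\varphi(t)=E[z^{T(t)}]$, we obtain

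$$\varphi'(t)\overset{(a)}{=}E\big[(z-1)z^{T(t)}S(t)\big]\overset{(b)}{\le}(z-1)\,\varphi(t)\,m_L'(t), \tag{A2}$$

where (a) is the forward equation of the chain and (b) is Harris's inequality. Dividing by $\varphi>0$ and integrating from $0$ gives $\varphi(t)\le e^{(z-1)m_L(t)}$.

Now let $L\to\infty$. The truncated counts increase to $T_i(t)$, so $m_L(t)\to m(t)$ by monotone convergence. Hence $m(0)=0$ and $m$ is $\lambda_0$-Lipschitz, and Fatou's lemma gives (7). Finally, the branch is infinite and each of its nodes is infected at a finite time, so $m(t)\to\infty$ by monotone convergence. ∎
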